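\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Price of Missing Clients in High-Dimensional Non-Convex Federated Learning with Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When clients join Federated Learning (FL) independently, some of them are never heard from. We determine, up to a factor $N^{o(1)}$ for $N$ clients, how much accuracy this costs, for arbitrary aggregation weights $a_n$ and arbitrary probabilities $p_n$ of ever taking part. The local losses are non-convex and $L$-smooth, the gradient divergence is at most $\zeta$, the initial gap is at most $\Delta$, and the dimension is unrestricted. For a target gradient norm $\epsilon\le\min\{\zeta,L\Delta/\zeta\}$, the answer depends on the single quantity
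$\D=\sum_n(1-p_n)\min\{1,\ a_n\zeta/\epsilon,\ a_n^2L\Delta\zeta/(p_n\epsilon^3)\}$.
If $\D$ is below a small constant, an algorithm that holds some clients in reserve reaches accuracy $O(\epsilon)$ with probability $0.9$. If $\D$ is above a large constant, then in the worst case no algorithm reaches accuracy $\epsilon/N^{o(1)}$ with probability above $0.2$, even if it receives the entire loss function of every participant. For example, take equal weights and $L=\Delta=\zeta=1$, and let $k\in[100,N/2]$ clients be missing on average. The optimal accuracy is then $\min\{k/N,(k/N^2)^{1/3}\}$ up to $N^{o(1)}$. Hence up to $\sqrt N$ random dropouts are essentially as harmful as adversarially chosen ones.
\end{abstract}

\section{Introduction}
FL trains one model on data held by many clients. In a wireless network the server does not control who takes part, because links fail and devices have other work to do. If the clients also hold different data, the absent ones take part of the objective with them.

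Client sampling theory treats absence mainly as a question of speed. Luo et al.~\cite{luo} optimize sampling probabilities for convex losses. Geng et al.~\cite{geng} consider non-convex losses and let client $n$ join each round independently with probability $q_n$. Their bound grows with $\sum_n a_n^2/q_n$, from which they conclude that every $q_n$ must be positive. Other participation patterns are analyzed in \cite{wang,rodio}, and worst-case incomplete participation is known to prevent learning \cite{yang}. These results do not say which accuracy remains attainable, by any method, when the clients that never appear are random.

Optimization lower bounds do not answer this either. Those of \cite{arjevani,peng,chen} count oracle calls, whereas a client that is present can be called many times. The relevant model is the global oracle of \cite{foster}, which reveals whole functions. For i.i.d.\ smooth non-convex losses, SPIDER uses $O(\epsilon^{-3})$ of them \cite{spider}. The global-oracle lower bound in \cite[Lemma 11]{arjevani} is $\Omega(\epsilon^{-2})$, and the power of this oracle is raised as a question in \cite{second}. Moreover, a federation is not an i.i.d.\ sample. It is finite, its weights and probabilities are unequal, and the server may know almost all of the objective exactly.

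Our contributions are as follows.
\begin{itemize}
\item We give a criterion for the attainable accuracy under arbitrary weights and independent participation probabilities. It applies to smooth losses with bounded gradient divergence in unrestricted dimension, for $\epsilon\le\min\{\zeta,L\Delta/\zeta\}$, and it is tight up to $N^{o(1)}$ (Theorems 1 and 2).
\item We show that the criterion is attained by withholding some available clients, which then stand in for the missing ones. The estimator combines this reserve with SPIDER and Horvitz--Thompson weighting \cite{ht}.
\item We identify a transition under nearly full participation. For unit parameters and $k\le\sqrt N$ missing clients, the error is about $k/N$, although the sampling error of the gradient at any fixed point is only $O(\sqrt k/N)$ (Corollary 1).
\item We prove a general reduction that turns an adaptive game with linear payoffs into smooth losses whose approximate stationary points encode winning plays (Theorem 3).
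\end{itemize}

Our hard game builds on fingerprinting attacks in adaptive data analysis and privacy \cite{hardt,steinke,dwork}. As in \cite{elder,nissim}, the attack cannot rely on a secret that the learner does not know. Encoding a process by amplitudes on its histories is inspired by the Feynman--Kitaev clock \cite{kitaev}, and the use of several length scales by embeddings of trees in Hilbert space \cite{bourgain}. The proofs use no theorem from these works.

\section{FL with Independently Missing Clients}
We first state the model and the results. We then give the algorithm.

\subsection{Model}
The global loss is $F=\sum_{n=1}^Na_nF_n$, with $a_n>0$ and $\sum_na_n=1$, on a Euclidean space of any finite dimension. We use the assumptions of \cite{geng} with exact local gradients, and write $\zeta$ for the divergence bound.

\noindent\textbf{Assumption 1.} Each $\nabla F_n$ is $L$-Lipschitz.

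\noindent\textbf{Assumption 2.} $\|\nabla F_n(x)-\nabla F(x)\|\le\zeta$ for all $n$ and $x$.

\noindent\textbf{Assumption 3.} $F(0)-\inf F\le\Delta$.

Client $n$ belongs to the set $S$ of \emph{available} clients with a known probability $p_n\in[0,1]$, independently of the other clients. The server may query an available client as often as it likes, and it learns nothing from the others. It must output $\hat x$ with $\|\nabla F(\hat x)\|$ small.

Throughout, $0<\epsilon\le\min\{\zeta,L\Delta/\zeta\}$. Put $\lambda=\zeta/\epsilon\ge1$, $T=L\Delta/(\zeta\epsilon)\ge1$, and
\begin{equation}
w_n=\min\{1,\lambda a_n\},\qquad m_n=\min\{w_n,\ Tw_n^2/p_n\},
\end{equation}
where $1/0=\infty$. Then $w_n^2\le m_n\le w_n$. We write $m(I)=\sum_{n\in I}m_n$. The \emph{participation deficit} is
\begin{equation}\label{deficit}
\D=\sum_n(1-p_n)m_n=\sum_n(1-p_n)\min\Big\{1,\ \frac{a_n\zeta}{\epsilon},\ \frac{a_n^2}{p_n}\frac{L\Delta\zeta}{\epsilon^3}\Big\}.
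\end{equation}

\subsection{Attainable Accuracy}
\textbf{Theorem 1.} Let Assumptions 1--3 hold and $\D\le10^{-3}$. Algorithm 1 below uses at most $4L\Delta/\epsilon^2$ rounds and returns $\hat x$ with $\|\nabla F(\hat x)\|\le100\epsilon$ with probability at least $0.9$.

\textbf{Theorem 2.} For every $\gamma>0$ there is $c_\gamma>0$, depending only on $\gamma$, with the following property. Let $\D\ge10^{-3}$, and consider any randomized algorithm that receives $S$ and the entire functions $F_n$, $n\in S$. There are losses satisfying Assumptions 1--3 for which
\begin{equation}
\Pr\big[\|\nabla F(\hat x)\|>c_\gamma N^{-\gamma}\epsilon\big]\ \ge\ 0.9\,(1-e^{-\D/16}).
\end{equation}

The failure probability exceeds $0.8$ once $\D\ge40$. It has to be small for small $\D$, since the deficit may come from one heavy client that is rarely absent. Apart from such clients, changing $\epsilon$ by a constant factor changes $\D$ by at least that factor.

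\textbf{Corollary 1.} Let $a_n=1/N$ and $\zeta^2\le L\Delta$, and let $k$ be an integer with $100\le k\le N-100$. Put
\begin{equation}
\epsilon_k=\min\Big\{\frac{\zeta k}{N},\ \Big(\frac{L\Delta\zeta\,k}{N(N-k)}\Big)^{1/3}\Big\}.
\end{equation}
If $p_n=1-k/N$, then accuracy $O(\epsilon_k)$ is attainable with probability $0.9$. In the worst case under Assumptions 1--3, accuracy $c'_\gamma N^{-\gamma}\epsilon_k$ is not attainable with probability above $0.2$. The lower bound also holds if the server adaptively chooses which $N-k$ clients to hear.

Theorem 2 and Corollary 1 are proved in Section IV.

The last two entries in \eqref{deficit} are the two ways to handle a missing client. The server can ignore it and pay a bias, or estimate it from other clients and pay a variance. In particular, clients with $p_n=0$ are harmless if their total weight is a small multiple of $\epsilon/\zeta$. Theorem 2 says that no third way is substantially better.

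\textbf{Remark 1}: In $R$ rounds of the sampling scheme of \cite{geng}, client $n$ appears with probability $p_n=1-(1-q_n)^R$. Theorem 2 therefore limits every method built on that scheme, whatever its aggregation rule, memory, local work or message size. If all $Rq_n\le1/2$ and the third entry in \eqref{deficit} is the smallest, then $\D$ is of order $\frac{L\Delta\zeta}{R\epsilon^3}\sum_na_n^2/q_n$. In this regime the sum in the bound of \cite{geng} is unavoidable.

\subsection{FL with a Reserve of Clients}
Let $\mathcal J=\{n:m_n=w_n\}$, $s=\lceil\lambda\rceil$ and $R=s\lceil T\rceil$, so that $L\Delta/\epsilon^2\le R\le4L\Delta/\epsilon^2$. For $0\le t<R$, let $\pi_t=1/(2\lceil T\rceil)$ if $s$ divides $t$, and $\pi_t=1/(2R)$ otherwise. Then $\sum_t\pi_t\le1$. Define
\[
r_{n,t}=\frac{p_n\pi_t}{2+p_n-p_n\sum_{t'<t}\pi_{t'}}\ \ge\ \frac{p_n\pi_t}{3}.
\]

\noindent\textbf{Algorithm 1.}
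\begin{enumerate}
\item Put each available client $n\notin\mathcal J$ in reserve with probability $(1-p_n)/2$. Give each reserved client release time $t$ with probability $\pi_t$, and no release time with the remaining probability. All these choices are independent.
\item Let $O$ be the set of available clients not in reserve, and let $n_0$ be its first element. If $O$ is empty, return $0$.
\item Start from $x_0=0$. In round $t$, let $c_{n,t}=1$ if $n\in O$ or $n$ was released earlier, $c_{n,t}=1/r_{n,t}$ if $n$ is released now, and $c_{n,t}=0$ otherwise. Put $\hat F_t=F_{n_0}+\sum_nc_{n,t}a_n(F_n-F_{n_0})$.
\item Set $g_t=\nabla\hat F_t(x_t)$ if $s$ divides $t$, and $g_t=g_{t-1}+\nabla\hat F_t(x_t)-\nabla\hat F_t(x_{t-1})$ otherwise. Set $x_{t+1}=x_t-(\epsilon/L)g_t/\|g_t\|$, with $0/0=0$.
\item Return a uniformly random one of $x_0,\dots,x_{R-1}$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem 1]
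For $n\notin\mathcal J$ we have $m_n=T\lambda^2a_n^2/p_n$, and $o_n=\Pr[n\in O]$ satisfies $o_n\ge p_n/2$ and $1-o_n\le\frac32(1-p_n)$. If $O$ is empty, the two variables
\[
\sum_{n\in\mathcal J\setminus O}a_n\qquad\text{and}\qquad\sum_{n\notin\mathcal J}a_n(1-\mathbb I[n\in O]/o_n)
\]
sum to $1$. Markov's inequality for the first and Chebyshev's for the second give $\Pr[O=\emptyset]\le12\D$. Markov's inequality also gives $\Pr[\sum_{n\in\mathcal J\setminus O}w_n\ge1]\le\D$. Let $\mathcal G$ be the event that neither occurs, and condition on a value of $O$ for which $\mathcal G$ holds.

Let $\tilde F=F-\sum_{n\in\mathcal J\setminus O}a_n(F_n-F_{n_0})$. On $\mathcal G$ we have $\|\nabla\tilde F-\nabla F\|\le2\epsilon$. Given $O$, the clients outside $\mathcal J\cup O$ are in reserve independently, with probabilities $p_n/(2+p_n)$. Given also the releases before round $t$, which determine $x_0,\dots,x_t$, the remaining ones are released in round $t$ independently, with probabilities $r_{n,t}$. Hence $\hat F_t$ has conditional mean $\tilde F$.

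It follows that $g_t-\nabla\tilde F(x_t)$ is a sum of at most $s$ martingale differences. The gradient of $F_n-F_{n_0}$ has norm at most $2\zeta$ and changes by at most $2\epsilon$ per round. With $W=\sum_{n\notin\mathcal J\cup O}a_n^2/p_n$, we get
\[
\E\big[\|g_t-\nabla\tilde F(x_t)\|^2\mid O\big]\le24W\big(\lceil T\rceil\zeta^2+sR\epsilon^2\big)\le240\,T\zeta^2W.
\]
The right side has expectation at most $360\D\epsilon^2$.

By smoothness, $F(x_{t+1})\le F(x_t)-\frac\epsilon L(\|\nabla F(x_t)\|-2\|g_t-\nabla F(x_t)\|)+\frac{\epsilon^2}{2L}$. Summing over $t$ gives
\begin{equation}\label{descent}
\frac1R\sum_t\|\nabla F(x_t)\|\le\frac32\epsilon+\frac2R\sum_t\|g_t-\nabla F(x_t)\|.
\end{equation}
Thus $\E[\|\nabla F(\hat x)\|\mathbb I_{\mathcal G}]\le(5.5+2\sqrt{360\D})\epsilon\le6.7\epsilon$. The failure probability is at most $0.067+13\D<0.1$.
\end{IEEEproof}

For comparison, suppose that an adversary removes any $k<N$ of $N$ equally weighted clients. The average of the remaining gradients is within $2\zeta k/N$ of $\nabla F$, so \eqref{descent} gives accuracy $O(\zeta k/N)$. This is the first term of $\epsilon_k$.

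\section{Problem Formulation}
We reduce the lower bound to a one-player game.

\subsection{A Game with Linear Payoffs}
Fix $d\ge2$. Take $e_1,\dots,e_D\in\{\pm1\}^d$ such that a uniformly random $e_j$ has $4$-wise independent uniform coordinates. The standard construction from cubic polynomials over a binary field gives $D=2^K\le(2d)^4$. A \emph{move} is a string $v\in\{\pm1\}^D$. It represents the vector $\bar v=\frac1D\sum_jv_je_j$. Since $\E_j\ip{e_j}X^2=\|X\|^2$ and $\E_j\ip{e_j}X^4\le3\|X\|^4$, H\"older's inequality gives
\begin{equation}\label{moves}
\|\bar v\|\le1,\qquad\max_v\ip{\bar v}X=\E_j|\ip{e_j}X|\ge\|X\|/\sqrt3.
\end{equation}

A \emph{history} $h$ is a word of at most $H$ moves. A \emph{table} $\mathsf T$ assigns $\mu(h)\in\R^d$ and $c(h)\in\R$ to each history with $|h|<H$. Its \emph{size} is the largest of all $\|\mu(h)\|$ and $|c(h)|$. The payoff is defined by $P(\emptyset)=0$ and
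\begin{equation}
P(hv)=P(h)+1+\ip{\bar v}{\mu(h)}-c(h).
\end{equation}
The problem is to find a \emph{winning} history:
\[
\textbf{P1:}\qquad\text{find }h\text{ such that }|h|=H\text{ and }P(h)\ge0.
\]
A table is \emph{playable} if $c(h)\le\|\mu(h)\|/4$ for all $h$. By \eqref{moves}, a player who knows a playable table wins by moving greedily.

\subsection{From the Game to FL}
\textbf{Theorem 3.} For every integer $r\ge1$ there are $C,\delta>0$ such that the following holds for all integers $d,b\ge2$ and all $\beta\ge1$. There are an affine map $\mathsf T\mapsto f_{\mathsf T}$, from tables with horizon $H=b^r$ to functions on a Euclidean space, and a randomized decoder from points to histories. The decoder does not depend on the table. For all tables $\mathsf T,\mathsf T'$ of size at most $\beta$:
\begin{enumerate}
\item[(a)] $\nabla f_{\mathsf T}$ is $C(b\beta+\log^6d)$-Lipschitz, and $\|\nabla f_{\mathsf T}-\nabla f_{\mathsf T'}\|\le Cb\beta$ everywhere.
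\item[(b)] If $\mathsf T$ is playable, then $f_{\mathsf T}(0)-\inf f_{\mathsf T}\le C\max_{|h|=H}P(h)$.
\item[(c)] If $\mathsf T$ is playable and $\|\nabla f_{\mathsf T}(x)\|\le\delta$, the decoder maps $x$ to a winning history with probability at least $1/2$.
\end{enumerate}

The proof is in Section V. Because the map is affine, giving client $n$ the loss $f_{\mathsf T_n}$ produces the global loss of the table $\sum_na_n\mathsf T_n$. It remains to find client tables for which \textbf{P1} is hard.

\section{A Hard Game for Every Participation Profile}
In our game each client carries a number $\ell_n$, which grows unless the move is aligned with a hidden direction. A winning player must keep most of these numbers small. It can do so for the clients it knows, but not for the missing ones. After each epoch, the clients whose numbers stayed small are removed, and the influence of the others is doubled. In the end the missing clients alone make the game impossible to win.

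\subsection{The Client Tables}
Fix $r$ and a set $\A$ of clients with $w_n\ge10^{-4}/N$. If $T>10^4N$, replace $T$ by $10^4N$ in this section. This does not change $m_n$ for $n\in\A$.

Let $E=O(\log 2N)$ be the least positive integer with $10^7E\,2^{1-E}\le1/N$. For $1\le j\le E$ put $\omega_j=10^7E\,2^{j-E}$, so that $1/(2N)\le\omega_1\le1/N$. With a sufficiently large absolute constant $C_*$, set
\[
b=E\big\lceil(C_*ET)^{1/r}\big\rceil,\quad H=b^r,\quad J=\frac HE,\quad\tau=\frac{10^{-6}}{N^2J},\quad d=N+\Big\lceil\frac{100H(N+1)}{\tau^2}\Big\rceil.
\]
The game has $E$ epochs, each of $J\ge C_*ET$ moves.

For every history with $|h|<H$, draw an independent uniformly random orthonormal system $\xi_0(h),\dots,\xi_N(h)$ in $\R^d$. All quantities below depend on the history, which we omit from the notation.

Epoch $j$ has an active set $\A_j$, with $\A_1=\A$. Each $n\in\A_j$ starts the epoch with $\ell_n=1$. Put $\sigma_n=\sqrt{\omega_j}\,m_n/w_n$, which is at least $10^{-5}N^{-2}$. At the current history, client $n$ holds the vector $Y_n=\ell_n\xi_0+\xi_n/\sigma_n$. Its table is given by
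\begin{equation}\label{tables}
a_n\mu_n=\omega_jm_n\frac{\ell_n}{1+\ell_n^2}\,Y_n,\qquad a_nc_n=\frac{\omega_jm_n}{4}\,\frac{\ell_n^2}{1+\ell_n^2}.
\end{equation}
Inactive clients have zero entries. For a move $v$, write $\kappa_n=\ip{\bar v}{\xi_n}$ and $t=1.001-0.01\kappa_0$. Note that $\sum_{n=0}^N\kappa_n^2\le1$. The move replaces $\ell_n$ by
\begin{equation}\label{update}
\ell_n'=1.001\,\ell_n-0.01\ip{\bar v}{Y_n}=t\,\ell_n-0.01\,\kappa_n/\sigma_n.
\end{equation}
Finally, $\A_{j+1}$ consists of those $n\in\A_j$ for which $|\ell_n|\ge1$ held before at least half of the moves of epoch $j$.

A client's table depends only on its own vectors $Y_n$. Its size is at most $(\omega_Em_n+\sqrt{\omega_E}\,w_n)/a_n\le\beta:=2\omega_E\lambda$. Put
\[
Z=\sum_{n\in\A_j}\omega_jm_n\frac{\ell_n^2}{1+\ell_n^2}.
\]
The global table has $\ip\mu{\xi_0}=Z$ and $c=Z/4$, so it is playable.

\subsection{Bounding the Payoff}
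\textbf{Lemma 1.} For every realization of the tables, every history of length $H$ has $P\le3H$. Along a winning history, $\omega_jm(\A_{j+1})\le192E$ for $1\le j\le E$.

\begin{IEEEproof}
In epoch $j$, let $\Phi=\frac12\sum_{n\in\A_j}\omega_jm_n\ln(1+\ell_n^2)\ge0$. By concavity of the logarithm,
\[
\Phi'-\Phi\le\sum_{n\in\A_j}\omega_jm_n\frac{\ell_n(\ell_n'-\ell_n)+(\ell_n'-\ell_n)^2/2}{1+\ell_n^2}.
\]
By \eqref{update}, $(\ell_n'-\ell_n)^2/2\le0.011^2\ell_n^2+10^{-4}\kappa_n^2/\sigma_n^2$. Also $\omega_jm_n/\sigma_n^2=w_n^2/m_n\le1$. Therefore
\[
\Phi'-\Phi\le(0.001+0.011^2)Z-0.01\ip{\bar v}\mu+10^{-4},
\]
and the move earns at most $2-Z/8+100(\Phi-\Phi')$.

Let $\Sigma_j$ be the sum of $Z$ over epoch $j$. The definition of $\A_{j+1}$ gives
\begin{equation}\label{survive}
\Sigma_j\ge\omega_jm(\A_{j+1})J/4.
\end{equation}
At the start of epoch $j$ we have $100\Phi\le35\,\omega_jm(\A_j)$. This is at most $35$ for $j=1$, and at most $280\,\Sigma_{j-1}/J\le\Sigma_{j-1}/16$ for $j>1$. Summing over all moves gives $P\le3H-\frac1{16}\sum_j\Sigma_j$. If $P\ge0$, then $\Sigma_j\le48EJ$, and \eqref{survive} completes the proof.
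\end{IEEEproof}

\subsection{The Missing Clients Remain Active}
Call a set $S$ \emph{deficient} if
\begin{equation}\label{deficient}
m(\A\setminus S)\ge10^{-4}\qquad\text{and}\qquad\sum_{n\in\A\cap S,\ p_n\le1/2}\frac{m_n^2}{w_n^2}\le10^9\,T.
\end{equation}
The \emph{view} of $S$ consists of the vectors $Y_n(h)$ for all histories $h$ and all $n\in S$ that are active at $h$. It determines the tables of the clients in $S$.

\textbf{Lemma 2.} Let $S$ be deficient. Conditionally on its view, each history wins with probability at most $0.01$.

\begin{IEEEproof}
At a history in epoch $j$, put
\[
\Psi=1+\sum_{n\in\A_j\cap S}\sigma_n^2\ell_n^2,\qquad\xi_*=\Psi^{-1/2}\Big(\xi_0-\sum_{n\in\A_j\cap S}\sigma_n\ell_n\xi_n\Big).
\]
The unit vectors $\xi_*$ and $\xi_n$, $n\notin S$, are orthogonal to the vectors $Y_n$ that are visible at this history.

The coefficients $\ell_n$, $n\in S$, are determined by the view at shorter histories. The view at other histories depends on the current orthonormal system only through its visible vectors. Since the systems are independent, the conditional law of the current system is invariant under orthogonal maps that fix those vectors. Hence each of $\xi_*$ and $\xi_n$, $n\notin S$, is conditionally uniform on the unit sphere of a subspace of dimension at least $d-N$.

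Fix a history of length $H$. By Chebyshev's inequality and a union bound, with conditional probability at least $0.99$ all its moves satisfy
\begin{equation}\label{blind}
|\ip{\bar v}{\xi_*}|\le\tau,\qquad|\kappa_n|\le\tau\quad(n\notin S).
\end{equation}
Suppose that \eqref{blind} holds and that the history wins. We derive a contradiction.

By Lemma 1, $\omega_jm(\A_j)\le384E$ for every $j\le E$. If $p_n>1/2$, then $m_n^2/w_n^2\le2Tm_n$. Together with \eqref{deficient}, this bounds the value of $\Psi$ at the start of any epoch:
\[
\Psi_0\le1+768ET+10^{16}ET\le J/32000.
\]
By \eqref{blind}, $\sum_{n\in\A_j\cap S}\sigma_n\ell_n\kappa_n\ge\kappa_0-\tau\sqrt\Psi$. Squaring \eqref{update} and summing gives
\begin{align*}
\Psi'&\le1+t^2(\Psi-1)-0.02\,t(\kappa_0-\tau\sqrt\Psi)+10^{-4}(1-\kappa_0^2)\\
&=t^2\Psi+0.02\,t\tau\sqrt\Psi+1+10^{-4}-(t+0.01\kappa_0)^2\\
&\le(1+\tau)t^2\Psi-0.001,
\end{align*}
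because $t+0.01\kappa_0=1.001$.

Let $u_i$ be the product of the first $i$ values of $t$ in the epoch. Divide the inequality for the $i$th move by $u_i^2$ and iterate. Since $\Psi\ge0$,
\[
\sum_{i=1}^Ju_i^{-2}\le1000(1+\tau)^J\Psi_0\le J/16.
\]
So at most $J/4$ of $u_1,\dots,u_J$ are below $2$, and $\sum_iu_i^{-1}\le J$.

Now take $n\in\A_j\setminus S$. By \eqref{update} and \eqref{blind}, after $i$ moves we have $|\ell_n/u_i-1|\le\tau J/\sigma_n\le1/2$. Thus $\ell_n\ge1$ before at least $3J/4-1\ge J/2$ moves, and $n\in\A_{j+1}$.

By induction, $\A\setminus S\subseteq\A_{E+1}$. But Lemma 1 gives $m(\A_{E+1})\le192\cdot10^{-7}<10^{-4}$, which contradicts \eqref{deficient}.
\end{IEEEproof}

\subsection{Proofs of the Lower Bounds}
\begin{IEEEproof}[Proof of Theorem 2]
Clients with $w_n<10^{-4}/N$ contribute at most $10^{-4}\le\D/2$ to the deficit, and every client contributes at most $1$. We can therefore choose $\A$ so that $\D_0=\sum_{n\in\A}(1-p_n)m_n$ lies between $\min\{\D/2,100\}$ and $101$.

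By Chernoff's bound, the first condition in \eqref{deficient} fails with probability at most $e^{-\D_0/8}$. The sum in the second condition has mean at most $2T\D_0$, so that condition fails with probability at most $10^{-6}$. Hence $S$ is deficient with probability at least $0.95(1-e^{-\D/16})$.

Apply Theorem 3 to the tables \eqref{tables}. We have $T\le10^4N$, $H=O_r(E^{r+1}T)$ and $\log d=O_r(\log2N)$. So for some $\Gamma_*=O_r(N^{3/r})$, the functions $f_{\mathsf T_n}$ have smoothness and gradient divergence at most $\Gamma_*\lambda$. By Lemma 1, their weighted average $f$ has initial gap at most $\Gamma_*T$. Set
\[
F_n(x)=\frac{\epsilon\zeta}{\Gamma_*L}\,f_{\mathsf T_n}\Big(\frac{Lx}\zeta\Big).
\]
These losses satisfy Assumptions 1--3 for every realization of the tables.

If $\|\nabla F(\hat x)\|\le\delta\epsilon/\Gamma_*$, then $\|\nabla f(L\hat x/\zeta)\|\le\delta$, and the decoder wins with probability at least $1/2$. The decoded history depends only on $S$, its view and independent coins. By Lemma 2, when $S$ is deficient the algorithm reaches accuracy $\delta\epsilon/\Gamma_*$ with probability at most $0.02$.

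The failure probability, averaged over the tables, is thus at least $0.9(1-e^{-\D/16})$. Some realization of the tables attains this bound. Taking $r\ge3/\gamma$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary 1]
Here $\D=\min\{k,\ k\zeta/(N\epsilon),\ kL\Delta\zeta/(N(N-k)\epsilon^3)\}$. For the lower bound, apply Theorem 2 at $\epsilon=\epsilon_k/100$, where $\D\ge100$.

For the upper bound, apply Theorem 1 at $\epsilon=1000\epsilon_k$ if this is at most $\zeta$. Otherwise use the gradient of any one available client in \eqref{descent}, with $\epsilon=\zeta$. Such a client exists with probability at least $1-e^{-100}$, and Markov's inequality gives accuracy $O(\zeta)=O(\epsilon_k)$.

For an adaptive server, build the tables with $\epsilon=\epsilon_k$, $p_n=1-k/N$ and $\A=\{1,\dots,N\}$. Then $m_n=1/k$, and the sum in \eqref{deficient} is at most $2T$ whenever $|S|=N-k$. So every such set is deficient. The event that the server ends with a given set $S$ is determined by its coins and the view of $S$. Lemma 2 therefore applies as before.
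\end{IEEEproof}

\section{Smooth Losses for an Arbitrary Game}
This section proves Theorem 3. We first build a reward, to be maximized over a convex set, whose critical points encode one good move. We then nest such rewards $r$ times, and finally remove the constraints.

A point $U\in\K$ is \emph{$\delta$-critical} for a reward $\Pi$ if there is a residual vector $\Xi$, with $\|\Xi\|\le\delta$, such that $\ip{\nabla\Pi(U)-\Xi}{U'-U}\le0$ for all $U'\in\K$. A \emph{register} is a nonnegative vector of norm at most $1$. The \emph{mass} of a set of its coordinates is the sum of their squares.

\subsection{Writing a Vector as a Move}
\textbf{Lemma 3.} For every $\eta\in(0,1)$ there are $C,\delta>0$ such that the following holds for every $d\ge2$. There is a compact convex set $\K_0=\{X\in\R^d:\|X\|\le1\}\times\mathcal R$ that contains $0$ and has radius at most $\sqrt3$. One block of its orthonormal coordinates is a register $o$ indexed by moves. There is a smooth function $G$ such that, on $\K_0$,
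\[
8\|\nabla_XG\|\le G\le C,\qquad\|\nabla G\|+\|\nabla^2G\|\le C\log^6d.
\]
Suppose that $B\ge0$, $\|B\|\le1/\eta$, and a point is $\delta$-critical over $\mathcal R$ for $G+\ip Bo$. Then the moves with $\ip{\bar v}X\ge\|X\|/\sqrt3-0.03$ have mass at least $1-\eta$ in $o$.

\begin{IEEEproof}
\emph{Construction.} Halve $\{1,\dots,D\}$ repeatedly to obtain a binary tree of depth $K$. A node $\nu$ at depth $i$ has an index set $I_\nu$ and a register $\phi_\nu$ indexed by $\{\pm1\}^{I_\nu}$. Let $\mathcal R$ be the set of all such families of registers, and let $o$ be the root register. With $s_i=(i+1)^{-4}$, use the squared norm $\|X\|^2+\sum_\nu2^{-i}s_i^2\|\phi_\nu\|^2$. Define
\[
q_\nu(v)=1+\frac1{|I_\nu|}\sum_{j\in I_\nu}v_j\sin\frac{\ip{e_j}X}{100}\in[0,2],\qquad Q_\nu=\sum_vq_\nu(v)\phi_{\nu,v}^2.
\]
Let $\pi_\nu=(1,1)$ at a leaf, and $\pi_\nu=\phi_{\nu0}\otimes\phi_{\nu1}$ at a node with children $\nu0,\nu1$. Let $\iota_\nu$ be the basis vector of the all-plus string. With $A_i=A(i+1)^2$ and constants $A,A'$ chosen below, set
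\[
G=A'+\sum_\nu2^{-i}s_i\big(A_iQ_\nu+\ip{\phi_\nu}{\pi_\nu+\iota_\nu}\big).
\]

\emph{Derivatives.} For a direction $\dot X$, put $x_\nu^2=|I_\nu|^{-1}\sum_{j\in I_\nu}\ip{e_j}{\dot X}^2$. The first two derivatives of $q_\nu(v)$ are at most $x_\nu$ and $x_\nu^2$ in absolute value, and $\sum_\nu2^{-i}x_\nu^2=\|\dot X\|^2$ at each depth. Since $\sum_is_iA_i\le2A$, both $G-A'\ge0$ and $\|\nabla_XG\|$ are $O(A)$. We take $A'=8\sup\|\nabla_XG\|$. In the chosen norm, the gradient is $O((\sum_iA_i^2)^{1/2})$ and the Hessian is $O(\max_iA_i/s_i)$. Both are $O(AK^6)$.

\emph{One node.} Divide the optimality conditions for $\phi_\nu$ by $2^{-i}s_i$. They become
\begin{equation}\label{node}
(2A_iq_\nu(v)-\Theta_\nu)\phi_{\nu,v}+\pi_{\nu,v}+\iota_{\nu,v}+B_{\nu,v}\le\Xi_{\nu,v},
\end{equation}
with equality where $\phi_{\nu,v}>0$. The multiplier $\Theta_\nu\ge0$ vanishes unless $\|\phi_\nu\|=1$. The norms $\delta_\nu=\|\Xi_\nu\|$ satisfy $\sum_\nu2^{-i}\delta_\nu^2\le\delta^2$. At the root, $B_\nu=B$. Elsewhere $B_\nu\ge0$ comes from the parent's tensor product, and $\|B_\nu\|\le2s_{i-1}/s_i\le32$.

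Suppose that $\delta_\nu<1$. The all-plus coordinate of \eqref{node} forces $\Theta_\nu>0$, so $\|\phi_\nu\|=1$. Multiplying \eqref{node} by $\phi_{\nu,v}$ and summing gives $\Theta_\nu\le2A_iQ_\nu+36+1/\eta$. Moreover, the strings with $2A_iq_\nu(v)\ge\Theta_\nu$ have mass at most $\delta_\nu^2$ in $\pi_\nu$. At a leaf there are no such strings.

Let $t_\nu=\max_vq_\nu(v)$ at a leaf, and $t_\nu=(Q_{\nu0}+Q_{\nu1})/2$ otherwise. If both children have unit norm, then $\|\pi_\nu\|=1$ and $t_\nu=\sum_vq_\nu(v)\pi_{\nu,v}^2$. Therefore
\[
t_\nu-Q_\nu\le\frac{36+1/\eta}{2A_i}+2(\delta_\nu^2+\delta_{\nu0}^2+\delta_{\nu1}^2),
\]
with the children's terms omitted at a leaf. If one of the residuals is at least $1$, this inequality holds trivially.

\emph{Summing.} Multiply by $2^{-i}$ and sum over the tree. The left side telescopes, and
\[
\max_vq_{\rm root}(v)-Q_{\rm root}\le(36+1/\eta)/A+6\delta^2\le10^{-4}\eta
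\]
for suitable $A$ and $\delta<1$. The root register has unit norm. By Markov's inequality, mass at least $1-\eta$ lies on moves for which $q_{\rm root}$ is within $10^{-4}$ of its maximum. Finally, $|q_{\rm root}(v)-1-\ip{\bar v}X/100|\le10^{-4}$ for every $v$. The claim follows from \eqref{moves}.
\end{IEEEproof}

\subsection{Nesting the Construction}
Level $k\ge1$ produces $b^k$ moves, in $b$ blocks of $\rho_k=b^{k-1}$ moves. It has a register $y$ indexed by the words $g$ of lengths $0,\rho_k,\dots,b\rho_k$. Words of length $b\rho_k$ are \emph{full}. Every other word carries a scaled copy of level $k-1$:
\[
\K_k=\{(y,(u_g)):\ y\ge0,\ \|y\|\le1,\ u_g\in y_g\K_{k-1}\}.
\]
This set is compact and convex, and it contains $0$. With the squared norm $\rho_k^2\|y\|^2+\sum_g\|u_g\|^2$, its radius is at most $2\rho_k$. Its output $o$ is the restriction of $y$ to full words. We write $u_g=y_gU_g$, with $U_g=0$ if $y_g=0$, and $y_{g\cdot}=(y_{gg'})_{|g'|=\rho_k}$.

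Removing the constraints will distort the rewards slightly, so we allow for this now. A \emph{distortion} is a family of $C^1$ functions $\psi_k$, $1\le k\le r$, and $\psi_h$, $|h|<H$, on $\R$. All have slopes in $[1/2,2]$, and they satisfy $\psi_k(0)=0$ and $0\le\psi_h(0)\le C_0\|\mu(h)\|$. Here $C_0,C_1,\dots$ are constants chosen below. Put $\theta_k=4^{-k-1}$. The rewards started from a history $h$ are
\begin{align}
\Pi_0^h&=G+\psi_h(C_0\ip{\mu(h)}X),\nonumber\\
\Pi_k^h&=\sum_gy_g^2\big(\alpha_g+\Pi_{k-1}^{hg}(U_g)\big)+\rho_k\Big(y_\emptyset+\sum_g\ip{o(u_g)}{y_{g\cdot}}\Big),\label{reward}\\
\alpha_g&=\psi_k\big(C_k[P(hg)-P(h)-2\theta_k|g|]\big).\nonumber
\end{align}
Terms involving $u_g$, $U_g$ or $y_{g\cdot}$ are zero when $g$ is full. The term $y_g^2\Pi_{k-1}^{hg}(u_g/y_g)$ is $C^1$ on its domain, with zero gradient where $y_g=0$.

\textbf{Lemma 4.} For every $k\ge0$ and $\eta\in(0,1)$, one can choose the parameter of Lemma 3 and constants $C_0,\dots,C_k,\Gamma>0$ and $\delta\in(0,1)$, all depending only on $k$ and $\eta$, so that the following holds. Take any playable table, any distortion, and any $h$ with $|h|+b^k\le H$. Let $U\in\K_k$ be $\delta$-critical for $\Pi_k^h+\ip Bo$, where $B\ge0$ and $\|B\|\le b^k/\eta$. Then the words $g$ of length $b^k$ with
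\begin{equation}\label{good}
P(hg)-P(h)\ge\theta_kb^k+\Pi_k^h(U)_+/\Gamma
\end{equation}
have mass at least $1-\eta$ in $o(U)$.

\begin{IEEEproof}
\emph{Level $0$.} Write $\mu=\mu(h)$. Criticality in the direction from $X$ to $\mu/\|\mu\|$ gives
\begin{equation}\label{align}
C_0(\|\mu\|-\ip\mu X)\le4(\delta+\|\nabla_XG\|),
\end{equation}
which is trivial if $\mu=0$. If $\|\mu\|\ge1/4$ and $C_0$ is large, then $\|X-\mu/\|\mu\|\|\le0.01$. Lemma 3 then gives $\ip{\bar v}\mu\ge\|\mu\|/2$ on mass at least $1-\eta$, and these moves earn at least $1+\|\mu\|/4$. If $\|\mu\|<1/4$, every move earns at least $1/2+\|\mu\|/4$. Since $\Pi_0^h\le C+3C_0\|\mu\|$, inequality \eqref{good} holds for large $\Gamma$.

\emph{A bound for arbitrary residuals.} Let $U$ be $\hat\delta$-critical for $\Pi_k^h+\ip Bo$, for any $\hat\delta\ge0$ and any $B\ge0$. Then
\begin{equation}\label{floor}
2\Pi_k^h(U)+\ip B{o(U)}\ge-16\,b^k\hat\delta.
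\end{equation}
For $k=0$, inequality \eqref{align} with $\hat\delta$ in place of $\delta$, together with $\psi_h(C_0\|\mu\|)\ge0$, gives $\Pi_0^h\ge G-8(\hat\delta+\|\nabla_XG\|)\ge-8\hat\delta$. For $k\ge1$, the function $\Pi_k^h-\rho_ky_\emptyset$ is homogeneous of degree two. So \eqref{floor} follows from criticality in the direction $-U$.

\emph{Optimality conditions at level $k\ge1$.} Apply the induction hypothesis with $\eta'=\eta/10$, and call its constants $\delta'$ and $\Gamma'$. Write $\rho=\rho_k$. Let $\Theta\ge0$ be the multiplier of the constraint $\frac12\|y\|^2\le\frac12$. Let $\delta_g$ be the norm of the residual in the block $(y_g,u_g)$, so that $\sum_g\delta_g^2\le\delta^2$. Put $B_g=0$ if $g$ is not full. Define
\[
M_g=\alpha_g+\Pi_{k-1}^{hg}(U_g),\qquad\pi_\emptyset=1,\qquad\pi_{gg'}=o(u_g)_{g'},\qquad z_g=\pi_g+\ip{o(U_g)}{y_{g\cdot}}.
\]
Then $\pi,z\ge0$, $\|\pi\|\le\sqrt2$ and $\|z\|\le3$.

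The direction $(1,U_g)$ in block $g$ has norm at most $2\rho$. Once the norm constraint is replaced by its multiplier, this direction is feasible, and so is its negative when $y_g>0$. Hence
\begin{equation}\label{radial}
\big|(2M_g-\Theta)y_g+\rho z_g+B_g\big|\le2\rho\delta_g.
\end{equation}
For $y_g=0$, the lower bound holds because all terms are nonnegative.

Suppose that $y_g>0$ and $g$ is not full. Varying $u_g$ alone shows that $U_g$ is $(\delta_g/y_g)$-critical for $\Pi_{k-1}^{hg}+\ip{\rho y_{g\cdot}/y_g}o$. Combining \eqref{floor} for $U_g$ with \eqref{radial} gives
\begin{equation}\label{push}
(2\alpha_g-\Theta)y_g+\rho\pi_g\le18\rho\delta_g.
\end{equation}
For all other words, \eqref{push} follows directly from \eqref{radial}. Taking $g=\emptyset$ and $\delta<1/18$ shows that $\Theta>0$. Thus $\|y\|=1$.

Call $g$ \emph{regular} if $y_g>0$, $\delta_g\le\delta'y_g$, $z_g\le y_g/\eta'$, $\|y_{g\cdot}\|\le y_g/\eta'$ and $B_g\le\|B\|y_g/\eta'$. The other words have mass at most $(\delta/\delta')^2+11\eta'^2$.

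\emph{Little mass lies on words that are not full.} Let $g$ be regular and not full. By \eqref{radial}, $\Theta\le2M_g+3\rho/\eta'$. The induction hypothesis applies to $U_g$. For every word $g'$ that satisfies \eqref{good} for $U_g$, the identity $\theta_{k-1}=4\theta_k$ gives
\[
2\alpha_{gg'}\ge2\alpha_g+C_k\big(2\theta_k\rho+\Pi_{k-1}^{hg}(U_g)_+/\Gamma'\big)\ge\Theta,
\]
provided that $C_k\ge\max\{2\Gamma',2/(\theta_k\eta')\}$. So \eqref{push} yields $y_g\,o(U_g)_{g'}\le18\delta_{gg'}$. Square this and sum over all such pairs $(g,g')$. The regular words that are not full have mass at most $324\delta^2/(1-\eta')$. For small $\delta$, the regular full words therefore have mass at least $1-\eta$.

\emph{Regular full words satisfy \eqref{good}.} Multiplying \eqref{radial} by $y_g$ and summing gives $2\sum_gM_gy_g^2\le\Theta+2\rho\delta$. Since $\Pi_k^h(U)=\sum_gM_gy_g^2+\rho\ip\pi y$, we get $\Pi_k^h(U)_+\le\Theta/2+3\rho$. For a regular full word, \eqref{radial} gives $2\alpha_g\ge\Theta-(3\rho+\|B\|)/\eta'$. Hence
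\[
\alpha_g\ge\Pi_k^h(U)_+-5b^k/(\eta\eta').
\]
The slope bounds on $\psi_k$ now imply
\[
C_k\big[P(hg)-P(h)-2\theta_kb^k\big]\ge\tfrac12\Pi_k^h(U)_+-10b^k/(\eta\eta').
\]
This gives \eqref{good} if $C_k\ge10/(\theta_k\eta\eta')$ and $\Gamma=2C_k$.
\end{IEEEproof}

\subsection{Removing the Constraints}
\begin{IEEEproof}[Proof of Theorem 3]
Apply Lemma 4 with $k=r$ and $\eta=1/2$. Implied constants below depend only on $r$. Take all distortion functions to be the identity, and expand the recursion \eqref{reward} in the coordinates of $\K_r$. This gives $\Pi_r^\emptyset=V+Q$, with the following two parts.

\emph{The common part.} The function $V$ does not depend on the table. It consists of one linear term, bilinear terms, and terms $y^2G(u/y)$ on disjoint blocks. In orthonormal coordinates, each variable occurs in at most three bilinear terms, with coefficients at most $1$. Put $U=u/y$ and $W=\dot u-\dot yU$. The second derivative of $y^2G(u/y)$ in the direction $(\dot y,\dot u)$ is
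\[
2\dot y^2G(U)+2\dot y\ip{\nabla G(U)}W+\nabla^2G(U)[W,W].
\]
Hence $\nabla V$ is $O(\log^6d)$-Lipschitz on $\K_r$.

\emph{The table part.} The function $Q=\sum_{k=1}^rQ_k$ is a quadratic form that is affine in the table. The form $Q_k$ collects the terms $\alpha y^2$ of all level-$k$ registers. The form $Q_1$ also contains the terms $C_0y\ip{\mu(h)}{X'}$, where $X'$ is the $X$-block of the copy of $\K_0$ attached to $y$.

Let $x_k$ be the vector of orthonormal coordinates on which $Q_k$ depends. On $\K_r$ we have $\|x_k\|\le2\rho_k$. Since $|\alpha|\le3C_k\beta b^k$, the Hessian of $Q_k$ has norm $O(b\beta/\rho_k)$.

\emph{The loss.} Let $\chi$ be a smooth cutoff that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Let $\Lambda$ be a sufficiently large multiple of $b\beta+\log^6d$. Define
\begin{equation}\label{loss}
f_{\mathsf T}(x)=\min_{U\in\K_r}\Big\{\frac\Lambda2\|x-U\|^2-V(U)\Big\}-\sum_{k=1}^r\chi(\|x_k\|/\rho_k)\,Q_k(x_k).
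\end{equation}
The minimization is $\Lambda/2$-strongly convex. Its solution $U(x)$ is unique, $2$-Lipschitz and independent of the table. The first term of \eqref{loss} has gradient $\Lambda(x-U(x))$. The second term has gradient and Hessian of norm $O(b\beta)$ everywhere. This proves (a).

The decoder returns a full word $g$ with probability $o(U(x))_g^2$, and an arbitrary full word with the remaining probability.

\emph{Stationary points are critical for a distorted reward.} Suppose that $\|\nabla f_{\mathsf T}(x)\|\le1$, and put $U=U(x)$. Then $\Lambda\|x-U\|=O(b\beta)$, so $\|x-U\|\le1$ and all cutoffs equal $1$ near $x$. Let $\mathbf Q$ be the Hessian of $Q$, and let $\mathbf R=(I-\mathbf Q/\Lambda)^{-1}$, so that $\|\mathbf R\|\le2$. Solving $\nabla f_{\mathsf T}(x)=\Lambda(x-U)-\mathbf Qx$ gives
\[
\Lambda(x-U)=\mathbf Q\mathbf RU+\mathbf R\nabla f_{\mathsf T}(x).
\]
Here $\mathbf Q\mathbf RU$ is the gradient of $\tilde Q(U)=\max_{x'}\{Q(x')-\frac\Lambda2\|x'-U\|^2\}$. By the optimality condition in \eqref{loss}, $U$ is $2\|\nabla f_{\mathsf T}(x)\|$-critical for $V+\tilde Q$.

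We compute $\tilde Q$ block by block. A term $\alpha y^2$ at level $k$ becomes $\psi_k(\alpha)y^2$, where
\[
\psi_k(\alpha)=\frac{\alpha}{1-2\alpha/(\Lambda\rho_k^2)}.
\]
For a block $\alpha y^2+C_0y\ip{\mu(h)}{X'}$, put $\alpha'=\alpha+C_0^2\|\mu(h)\|^2/(2\Lambda)$. Maximize first over $X'$ and then over $y$. At $X'=yX$ the result is $y^2[\psi_1(\alpha)+\psi_h(C_0\ip{\mu(h)}X)]$, where
\[
\psi_h(t)=\psi_1(\alpha')-\psi_1(\alpha)+\frac{t+t^2/(2\Lambda)}{1-2\alpha'/\Lambda}.
\]
Each $h$ occurs in exactly one such block. Our choice of $\Lambda$ makes $|\alpha|/\rho_k^2$ and $C_0\|\mu(h)\|$ at most $\Lambda/100$. These functions, extended linearly beyond the ranges that occur, therefore form a distortion. Thus $V+\tilde Q$ is a distorted version of $\Pi_r^\emptyset$.

Lemma 4, with $B=0$, now proves (c) after halving $\delta$.

For (b), note that $f_{\mathsf T}$ is coercive, so it attains its minimum at a stationary point $x$. At that point $f_{\mathsf T}(x)=-(V+\tilde Q)(U)$. By \eqref{good}, this is at least $-\Gamma\max_{|h|=H}P(h)$. Since $f_{\mathsf T}(0)\le0$, part (b) follows.
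\end{IEEEproof}

\section{Conclusion}
For smooth non-convex losses with bounded gradient divergence, and for $\epsilon\le\min\{\zeta,L\Delta/\zeta\}$, the participation deficit determines the worst-case accuracy of FL with independently missing clients up to $N^{o(1)}$. The result covers all weights and participation probabilities. A first-order method with a reserve of clients attains this accuracy, and complete knowledge of the participants' losses gives no polynomial improvement.

Two limitations remain. The hard losses have dimension exponential in a polynomial of $N$, so better accuracy may be possible in moderate dimension. We also do not know whether the factor $N^{o(1)}$ can be removed.

\begin{thebibliography}{99}
\bibitem{luo} B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, ``Tackling system and statistical heterogeneity for federated learning with adaptive client sampling,'' \emph{INFOCOM}, 2022.
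\bibitem{geng} J. Geng, Y. Hou, X. Tao, J. Wang, and B. Luo, ``Adaptive federated learning in heterogeneous wireless networks with independent sampling,'' arXiv:2402.10097, 2024.
\bibitem{wang} S. Wang and M. Ji, ``A unified analysis of federated learning with arbitrary client participation,'' arXiv:2205.13648, 2022.
\bibitem{rodio} A. Rodio and G. Neglia, ``FedStale: Leveraging stale client updates in federated learning,'' arXiv:2405.04171, 2024.
\bibitem{yang} H. Yang, P. Qiu, P. Khanduri, M. Fang, and J. Liu, ``Understanding server-assisted federated learning in the presence of incomplete client participation,'' \emph{ICML}, 2024.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' arXiv:1912.02365, 2019.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
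\bibitem{chen} Q. Chen et al., ``Matching complexity for second-order stationary point with sample reuse,'' arXiv:2610.16832, 2026.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' \emph{COLT}, 2019.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{second} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, ``Second-order information in non-convex stochastic optimization: Power and limitations,'' \emph{COLT}, 2020.
\bibitem{ht} D. G. Horvitz and D. J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol. 47, 1952.
\bibitem{hardt} M. Hardt and J. Ullman, ``Preventing false discovery in interactive data analysis is hard,'' \emph{FOCS}, 2014.
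\bibitem{steinke} T. Steinke and J. Ullman, ``Interactive fingerprinting codes and the hardness of preventing false discovery,'' \emph{COLT}, 2015.
\bibitem{dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' \emph{FOCS}, 2015.
\bibitem{elder} S. Elder, ``Challenges in Bayesian adaptive data analysis,'' arXiv preprint, 2016.
\bibitem{nissim} K. Nissim, U. Stemmer, and E. Tsfadia, ``Adaptive data analysis in a balanced adversarial model,'' \emph{NeurIPS}, 2023.
\bibitem{kitaev} A. Kitaev, A. Shen, and M. Vyalyi, \emph{Classical and Quantum Computation}. AMS, 2002.
\bibitem{bourgain} J. Bourgain, ``The metrical interpretation of superreflexivity in Banach spaces,'' \emph{Israel J. Math.}, vol. 56, 1986.
\end{thebibliography}
\end{document}
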